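\documentclass[10pt]{scrartcl}
\usepackage[a4paper,margin=72pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\Fdag}{F^{\dagger}}
\newcommand{\ER}{\mathcal{E}}
\newcommand{\Area}{\mathrm{A}}

\title{A short convergence proof for the adaptive reconstruction of imperfectly-observed monotone functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract:}
Motivated by problems in uncertainty quantification, Bonnet, Akian, Savin, and Sullivan proposed an algorithm that recovers an increasing function from under-estimates of its values. We give a short, elementary proof of their convergence theorem. The largest rectangle spanned by two neighbouring data points has area tending to zero, so that every such rectangle is eventually narrow or flat, and either property controls the error. The proof covers all non-decreasing functions, without the original hypotheses of strict monotonicity and piecewise continuity.

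\smallskip\noindent\textbf{Keywords:}
adaptive approximation $\bullet$ monotone functions $\bullet$ greedy bisection $\bullet$ one-sided errors

\smallskip\noindent\textbf{2020 Mathematics Subject Classification:}
65D15 $\bullet$ 26A48
\end{abstract}

\section{Introduction}
\label{sec:intro}

This note concerns the recovery of a non-decreasing function $\Fdag$ whose values can only be computed approximately, and from below. A typical example is the bound
\begin{equation}
\label{eq:example}
\Fdag(x) = \sup_{(g,\mu)\in\mathcal{A}} \mathbb{P}_{\Xi\sim\mu}[g(\Xi)\leq x]
\end{equation}
on a family of distribution functions, for which an optimiser that is stopped early returns too small a value. The algorithm of \citet{Bonnet2020} looks at the rectangles spanned by neighbouring data points, and at each step either bisects the largest of them or repeats the least reliable observation. The main result of that paper, Theorem~3.8, concerns strictly increasing $\Fdag$. It states that the reconstructions converge at all continuity points if $\Fdag$ is piecewise continuous, and uniformly if $\Fdag$ is continuous.

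The original proof follows the \emph{total} area of the rectangles. It shows that both kinds of step occur infinitely often, derives a recursion for the total area along the bisection steps, estimates the resulting product, and deduces that the mesh size tends to zero. All four stages can be omitted if one looks at the \emph{largest} area instead. At a bisection step this area is small because only finitely many wide intervals can ever be bisected. At any other step it is small by the very test that the algorithm has just performed. A rectangle of small area has a short side, and a short side of either kind bounds the error.

For exact observations, bisection of the largest rectangle goes back to \citet{Novak1992}. \citet{Gaillard2023} prove nearly optimal $L^p$ sample-complexity bounds for it, in an analysis that also involves the areas of individual rectangles; they do not treat imperfect observations. The idea of showing that the error indicators of refined cells vanish, and then using the selection rule to control the other cells, is familiar from adaptive finite elements: see \citet{Morin2008}, \citet{Siebert2011}, and \citet{Gantner2020}. Proposition~\ref{prop:area} below is an elementary instance of it. Our passage from areas to errors is based on the classical picture of the L\'evy distance as the side of the largest square that fits between two monotone graphs. No result from these sources is needed in the proofs.

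Section~\ref{sec:setup} fixes notation. Section~\ref{sec:algorithm} recalls the algorithm, and Section~\ref{sec:proof} contains the whole proof of the theorem. Section~\ref{sec:application} is a supplement, in which the same estimates are used to weaken one of the assumptions. Section~\ref{sec:conclusion} concludes.

\section{Notation and problem description}
\label{sec:setup}

Throughout, $\Fdag\colon[a,b]\to\mathbb{R}$ is non-decreasing, and we set $\Fdag(x):=\Fdag(a)$ for $x<a$. Given a point $x\in[a,b]$ and a \emph{quality} $q>0$, a numerical routine returns an observation $G(x,q)$ with
\begin{equation}
\label{eq:under}
G(x,q)\leq\Fdag(x).
\end{equation}
A data set consists of \emph{nodes} $a=x_1<\dots<x_I=b$, qualities $q_i>0$, and values $y_i=G(x_i,q_i)$. It is \emph{consistent} if $y_1\leq\dots\leq y_I$. In that case each \emph{cell} $[x_i,x_{i+1})$ carries a rectangle of width $x_{i+1}-x_i$, height $y_{i+1}-y_i$, and area
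\[
a_i:=(x_{i+1}-x_i)(y_{i+1}-y_i)\geq0.
\]
The largest area, the total area, and the worst quality are
\[
a_+:=\max_{i<I}a_i,\qquad \Area:=\sum_{i<I}a_i,\qquad q_-:=\min_{i\leq I}q_i.
\]
A superscript $(n)$ refers to the data set at the start of step $n$.

\section{Reconstruction algorithm}

\subsection{Algorithm}
\label{sec:algorithm}

The inputs are a consistent data set with at least two nodes and an ``exchange rate'' $\ER>0$. Ties may be broken in any way.

\begin{Algorithm}[\citealp{Bonnet2020}]
\label{alg}
For $n=0,1,2,\dots$, perform one of the following.
\begin{itemize}
\item \emph{Re-evaluation}, if $q_-^{(n)}\Area^{(n)}<\ER$. Select a node of lowest quality, and observe it again with increasing quality until its value has increased.
\item \emph{Bisection}, if $q_-^{(n)}\Area^{(n)}\geq\ER$. Select a cell whose rectangle has the largest area, add its midpoint to the nodes, and make an observation there.
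\end{itemize}
To finish the step, sweep from left to right, observing again with increasing quality any node whose value is below that of its left neighbour, until the data set is consistent.
\end{Algorithm}

Nodes are never removed and their values are never lowered. By \eqref{eq:under}, the values in every consistent data set of the run therefore lie between $y_1^{(0)}$ and $\Fdag(b)$, and the heights of its rectangles add up to at most
\[
H:=\Fdag(b)-y_1^{(0)}.
\]

\subsection{Proof of convergence}
\label{sec:proof}

As in the original theorem, we consider an infinite run, every step of which terminates. If $G$ is random, then we fix a realisation. The following are Assumptions~3.1--3.3 and Definition~3.4 of \citet{Bonnet2020}.

\begin{Assumption}
\label{ass:G}
$\sup_{x\in[a,b]}|G(x,q)-\Fdag(x)|\to0$ as $q\to\infty$.
\end{Assumption}

\begin{Assumption}
\label{ass:consistent}
The data set is consistent at every step $n$.
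\end{Assumption}

\begin{Assumption}
\label{ass:q}
The worst quality $q_-^{(n)}$ tends to infinity with $n$.
\end{Assumption}

\begin{Definition}
The \emph{reconstruction} at step $n$ is given by $F^{(n)}(x):=y_i^{(n)}$, where $x_i^{(n)}$ is the last node in $[a,x]$.
\end{Definition}

One intermediate result is needed.

\begin{Proposition}
\label{prop:area}
$a_+^{(n)}\to0$ as $n\to\infty$.
\end{Proposition}

\begin{proof}
Let $w_n$ be the width of the cell bisected at step $n$, with $w_n:=0$ at a re-evaluation step. A midpoint added at step $n$ is at distance at least $w_n/2$ from all earlier nodes. For any $\delta>0$, the midpoints added at steps with $w_n\geq\delta$ are thus pairwise at least $\delta/2$ apart in $[a,b]$, and so are finite in number. Hence $w_n\to0$.

At a bisection step, the selected rectangle has area $a_+^{(n)}$, width $w_n$, and height at most $H$. At a re-evaluation step, $a_+^{(n)}\leq\Area^{(n)}<\ER/q_-^{(n)}$. In both cases
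\begin{equation}
\label{eq:area}
a_+^{(n)}\leq\max\bigl\{Hw_n,\ \ER/q_-^{(n)}\bigr\},
\end{equation}
and the right-hand side tends to zero by Assumption~\ref{ass:q}.
\end{proof}

The next statement contains Theorem~3.8 of \citet{Bonnet2020}.

\begin{Theorem}[Algorithm convergence]
\label{thm:main}
Let $\Fdag$ be non-decreasing and let $\ER>0$. Under Assumptions~\ref{ass:G}--\ref{ass:q}:
\begin{itemize}
\item $F^{(n)}(x)\to\Fdag(x)$ at every $x\in[a,b]$ at which $\Fdag$ is continuous, or merely left-continuous;
\item if $\Fdag$ is continuous on $[a,b]$, then $\|F^{(n)}-\Fdag\|_\infty\to0$.
\end{itemize}
\end{Theorem}

\begin{proof}
Put
\[
r_n:=\sqrt{a_+^{(n)}},\qquad e_n:=\max_i\bigl(\Fdag(x_i^{(n)})-y_i^{(n)}\bigr).
\]
Then $r_n\to0$ by Proposition~\ref{prop:area}, and $e_n\to0$ by Assumptions~\ref{ass:G} and~\ref{ass:q}. We claim that, for all $x\in[a,b]$,
\begin{equation}
\label{eq:sandwich}
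\Fdag(x-r_n)-r_n-e_n\ \leq\ F^{(n)}(x)\ \leq\ \Fdag(x).
\end{equation}
This is immediate at the node $x=b$. Otherwise, dropping the superscripts on the data, let $x\in[x_i,x_{i+1})$, so that $F^{(n)}(x)=y_i\leq\Fdag(x_i)\leq\Fdag(x)$. The rectangle over this cell has area at most $r_n^2$, so its width or its height is at most $r_n$.
\begin{itemize}
\item If $x_{i+1}-x_i\leq r_n$, then $\Fdag(x-r_n)\leq\Fdag(x_i)\leq y_i+e_n$.
\item If $y_{i+1}-y_i\leq r_n$, then $\Fdag(x-r_n)\leq\Fdag(x_{i+1})\leq y_{i+1}+e_n\leq y_i+r_n+e_n$.
\end{itemize}
This proves \eqref{eq:sandwich}. Its left-hand side tends to $\Fdag(x)$ wherever $\Fdag$ is left-continuous. It does so uniformly if $\Fdag$ is continuous, and hence uniformly continuous, on $[a,b]$.
\end{proof}

Integrating \eqref{eq:sandwich} also gives Proposition~3.9 of \citet{Bonnet2020}, with no continuity hypothesis.

\begin{Proposition}[Convergence in mean]
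\label{prop:mean}
Under Assumptions~\ref{ass:G}--\ref{ass:q}, $\|F^{(n)}-\Fdag\|_1\to0$.
\end{Proposition}

\begin{proof}
For $r\geq0$,
\[
\int_a^b\bigl(\Fdag(x)-\Fdag(x-r)\bigr)\,\mathrm{d}x
=\int_{b-r}^b\Fdag(x)\,\mathrm{d}x-\int_{a-r}^a\Fdag(x)\,\mathrm{d}x
\leq r\bigl(\Fdag(b)-\Fdag(a)\bigr)\leq rH.
\]
Thus \eqref{eq:sandwich} yields $\|F^{(n)}-\Fdag\|_1\leq r_nH+(b-a)(r_n+e_n)\to0$.
\end{proof}

\begin{Remark}
The proof of Proposition~3.6 in \citet{Bonnet2020} treats the total area as constant during re-evaluation steps. In general it is not: raising the last value $y_I$ by $d$, for instance, increases $\Area$ by $d\,(x_I-x_{I-1})$. The issue does not arise above, because areas at different steps are never compared. We neither use nor assert the decay rate stated in that proposition, which is not part of the convergence theorem.
\end{Remark}

\section{Application to new points of arbitrary quality}
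\label{sec:application}

Assumption~\ref{ass:q} excludes the natural practice of making the first observation at every new node with one fixed, cheap quality. The estimates already obtained cover this case too.

\begin{Proposition}
\label{prop:weak}
Theorem~\ref{thm:main} and Proposition~\ref{prop:mean} remain true if Assumption~\ref{ass:q} is replaced by the following weaker one: whenever a node is selected for re-evaluation infinitely often, its quality tends to infinity.
\end{Proposition}

\begin{proof}
By consistency, $F^{(n)}(x)$ is the largest value stored at a node in $[a,x]$. Hence $F^{(n)}\leq F^{(n+1)}\leq\Fdag$, a monotonicity also used by \citet[Proposition~3.9]{Bonnet2020}, and it is enough to prove each convergence statement along a subsequence. Assumption~\ref{ass:q} was not used to obtain \eqref{eq:area}, \eqref{eq:sandwich}, or $w_n\to0$. We therefore only need a subsequence along which $q_-^{(n)}\to\infty$.

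If there are finitely many bisections, then there are finitely many nodes, and eventually every step selects one of those that are selected infinitely often. Their qualities tend to infinity, and $q_-^{(n)}$ is the quality of the selected node, so $q_-^{(n)}\to\infty$.

Suppose instead that there are infinitely many bisections. Every rectangle has a side of length at most $r_n$, so its area is at most $r_n$ times the sum of its width and height. Summing gives $\Area^{(n)}\leq(b-a+H)\,r_n$. Along the bisection steps, therefore,
\[
\ER/q_-^{(n)}\leq\Area^{(n)}\leq(b-a+H)\sqrt{Hw_n}\to0,
\]
and these steps form the required subsequence.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The convergence of Algorithm~\ref{alg} comes down to two inequalities. The first, \eqref{eq:area}, is read off from the two branches of the algorithm. The second, \eqref{eq:sandwich}, holds for any consistent data set, however it was produced. Strict monotonicity served in the original argument to force the mesh size to zero. It is unnecessary here because a wide cell does no harm when its rectangle is flat, and so the result covers bounds of the form \eqref{eq:example} that are constant on some intervals. By contrast, the restriction to points of left-continuity is inherent in the choice of interpolant: if $x$ never becomes a node, then $F^{(n)}(x)\leq\lim_{t\uparrow x}\Fdag(t)$ for all $n$.

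\end{document}
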